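# The Instability Threshold of k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributions with finite support, Ben-David, Pál and Simon showed that $k$-means clustering is stable exactly when the optimal clustering is unique. We determine what form this equivalence takes for arbitrary distributions with finite variance. The answer depends on how fast the instability decays with the sample size $n$: instability $O(n^{-\alpha})$ implies uniqueness for all such distributions if and only if $\alpha\ge 1/\sqrt2$. For distributions with a finite $q$-th moment the exact threshold is $\min\{1/\sqrt2,\ q/(2q-2)\}$, and for bounded distributions it is $1/2$. The proof has three parts: (i) competing optima prevent the empirical centers from concentrating at the root-$n$ scale, (ii) fast decay of instability forces light tails, and (iii) a sufficiently flat optimum is almost always preferred to an equally good one.

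## 1 Introduction

Most clustering methods need the number of clusters as an input. A widespread way to choose it is to cluster several samples from the same source and to prefer the number for which the results agree best [12]. To interpret this practice, one has to know what agreement between samples says about the source.

The standard theoretical setting is $k$-means with exact minimization of the empirical risk. Ben-David, von Luxburg and Pál [1] proved that a unique optimal clustering implies stability, and that optimal clusterings exchanged by a symmetry imply instability. They left open whether non-uniqueness alone causes instability. Ben-David, Pál and Simon [2] proved that it does if the distribution has finite support. The overview [12, Section 3.1.1] states the equivalence for general distributions on $\mathbb R^d$, but the proofs it refers to cover only these cases.

Later work considered rates. Assuming a unique optimum and a regular density, Shamir and Tishby [14] showed that instability has a limit law after rescaling by $\sqrt n$. This leaves the converse question: which rates of instability guarantee that the optimum is unique?

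We answer this question exactly, for every $k\ge2$ and every moment class. The Threshold Theorem rests on three results:

1. *Spread of the Centers*: If there are several optimal clusterings, the empirical centers cannot stay within $O(n^{-1/2})$ of any deterministic sequence. For tails of order $p$, instability therefore decays more slowly than $n^{-p/(2p-2)}$.
2. *Outliers*: Instability $O(n^{-\alpha})$ forces tails of order $2+2\alpha$.
3. *Selection of a Flat Optimum*: These are the only two obstructions. Every exponent below the resulting threshold is attained by a distribution with exactly two optimal clusterings.

The first two results meet at $p=2+\sqrt2$, which gives the exponent $1/\sqrt2$. They need no density, margin condition or symmetry, and the number of optima may be infinite.

## 2 Background

Throughout, $k\ge2$ is fixed, and $P$ is a distribution on $\mathbb R^d$ with finite second moment and at least $k$ support points. The points $X,X_1,\dots,X_n$ are independent with law $P$, and $P_n$ is the empirical measure of $X_1,\dots,X_n$. We write $Pf=\int f\,dP$ and $G_n=\sqrt n(P_n-P)$. Euclidean norms are denoted by $|\cdot|$. The letters $K$ and $a$ denote positive constants that do not depend on $n$ and may change from line to line.

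#### Codebooks and their Partitions

A *codebook* is a tuple $\theta=(\theta_1,\dots,\theta_k)$ of centers in $\mathbb R^d$. Its loss, risk and empirical risk are
$$\ell_\theta(x)=\min_i|x-\theta_i|^2,\qquad R(\theta)=P\ell_\theta,\qquad R_n(\theta)=P_n\ell_\theta .$$
Let $V_\theta(x)$ be the smallest index of a center nearest to $x$, and let $\theta(x)$ be that center. The sets $\{V_\theta=i\}$ are the *cells* of $\theta$.

By $\mathcal O$ we denote the set of minimizers of $R$, and by $R^*$ the minimal risk. We say that $P$ has a *unique optimum* if all elements of $\mathcal O$ are permutations of one another. Otherwise $P$ has *several optima*.

#### Instability

The minimal matching distance between the partitions of two codebooks is the pseudometric
$$\delta(\theta,\theta')=\min_\pi P\big(V_\theta\ne\pi\circ V_{\theta'}\big),$$
where $\pi$ ranges over the permutations of the labels. Let $\hat c_n$ be a measurably chosen global minimizer of $R_n$. All results hold for every such choice. With an independent copy $\hat c_n'$, the *instability* is
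$$I_n=\mathbb E\,\delta(\hat c_n,\hat c_n').$$
Section A.4 shows that the same rates hold for the pair-counting distance.

#### Moments and Tails

For $q\in[2,\infty)$, let $\mathcal P_q$ be the class of all distributions as above, in any dimension, with $\mathbb E|X|^q<\infty$. The class $\mathcal P_\infty$ consists of those with bounded support.

We say that $P$ has *tails of order* $p$ if $P(|X|>u)=O(u^{-p})$. For $p=\infty$ this means bounded support, and we read $p/(2p-2)$ as $1/2$.

## 3 Rate Theorems for Instability

This section states the Threshold Theorem and the results behind it. Section 4 derives the threshold from these results, which are proved in Appendix B.

### 3.1 The Threshold Theorem

**Theorem 3.1 (Threshold Theorem).** *Let $k\ge 2$, $q\in[2,\infty]$ and $\alpha>0$. The following statements are equivalent:*

1. *Every $P\in\mathcal P_q$ with $I_n=O(n^{-\alpha})$ has a unique optimum.*
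2. $\displaystyle \alpha\ \ge\ \alpha^*(q):=\min\Big\{\frac1{\sqrt2},\ \frac{q}{2q-2}\Big\}.$

The threshold equals $1/\sqrt2$ for $2\le q\le2+\sqrt2$ and then decreases to $1/2$. It does not depend on $k$. Since it is positive, the equivalence of [2] does not extend to any of these classes without a condition on the rate.

### 3.2 Lower Bounds

Under uniqueness and a nonsingular Hessian, the empirical centers converge at the root-$n$ rate [13]. The first result shows that several optima rule this out, even if the target may move with $n$.

**Theorem 3.2 (Spread Theorem).** *Suppose that $P$ has several optima. Let $(b_n)$ be a deterministic sequence of codebooks. Then no subsequence of $\sqrt n\,\min_\pi|\pi\hat c_n-b_n|$ is bounded in probability, where $\pi$ ranges over the permutations of the centers.*

As in [2], the proof compares optima through the second-order gain from fitting their centers to the sample. We change the weights of the cells of one optimum by $O(n^{-1/2})$. Asymptotically, this does not affect the gain near that optimum, but it makes the gain near another optimum as large as we like.

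To pass from centers to partitions, we replace pairwise comparisons by comparisons with one reference partition, and we label every output in optimal position with the reference. Jain [11] uses this step to compare instability with the variation about a mean partition.

**Theorem 3.3.** *Suppose that $P$ has several optima and tails of order $p\in[2,\infty]$. Then $n^{p/(2p-2)}I_n\to\infty$.*

This bound weakens as the tails become heavier. But heavy tails cause instability of their own, because a single distant point can capture a center. The same effect underlies the inconsistency of $k$-means under infinite variance [3]. We need a quantitative form.

**Theorem 3.4.** *For every $P$ there are constants $a,K>0$ such that, for all large $n$,*
$$I_n\ \ge\ a\,n\,P\big(|X|>K\sqrt n\big).$$

### 3.3 The Selection Theorem

**Theorem 3.5 (Selection Theorem).** *Let $k\ge2$, $p\in(3,\infty]$ and*
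$$0<\alpha<\min\Big\{\frac p2-1,\ \frac p{2p-2}\Big\}.$$
*There are a dimension $d$ and a distribution $P$ on $\mathbb R^d$ with tails of order $p$ such that:*

1. *Up to permutation, $P$ has exactly two optimal codebooks $c$ and $c'$, and $\delta(c,c')=1/(2k-2)$.*
2. $\mathbb E\,\delta(\hat c_n,c)=O(n^{-\alpha})$, *and hence* $I_n=O(n^{-\alpha})$.

The construction starts from the four corners of a square, which can be split vertically or horizontally. We add small atoms at geometrically spaced scales. They lie on alternating sides of the vertical boundary, but on both sides of the horizontal one. The risk then stays quadratic at the horizontal optimum and becomes nearly flat at the vertical optimum, at a sequence of scales in many directions.

Flat minima are known to slow down the convergence of empirical means [5]. Here flatness lets one optimum fit the sampling noise better than its competitor. Placing the small atoms far from the origin allows them to move the centers while little mass changes its label.

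## 4 Applications of the Rate Theorems

### 4.1 Derivation of the Threshold

**1.** Let $P\in\mathcal P_q$ satisfy $I_n=O(n^{-\alpha^*(q)})$. If $\alpha^*(q)=q/(2q-2)$, then Theorem 3.3 with $p=q$ shows that the optimum is unique.

Otherwise $I_n=O(n^{-1/\sqrt2})$, and Theorem 3.4 gives $P(|X|>K\sqrt n)=O(n^{-1-1/\sqrt2})$. Thus $P$ has tails of order $p=2+\sqrt2$. For this value $p/(2p-2)=1/\sqrt2$, so Theorem 3.3 again gives uniqueness.

**2.** Let $\alpha<\alpha^*(q)$. If $q=\infty$, take $p=\infty$. Otherwise choose $p>\max\{q,2+\sqrt2\}$ with $p/(2p-2)>\alpha$. Since $p/2-1\ge p/(2p-2)$ for $p\ge 2+\sqrt2$, Theorem 3.5 applies. It yields a distribution in $\mathcal P_q$ with several optima and $I_n=O(n^{-\alpha})$. This proves Theorem 3.1. ∎

### 4.2 Rescaled Instability

The analysis of $\sqrt n\,I_n$ in [14] assumes a unique optimum. For bounded distributions, Theorem 3.3 shows that this assumption is necessary: if $\sqrt n\,I_n$ is bounded along even one subsequence, then the optimum is unique.

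No finite moment can replace boundedness in this statement. For every $q<\infty$ we have $\alpha^*(q)>1/2$. Hence $\mathcal P_q$ contains a distribution with two distinct optimal partitions whose rescaled instability tends to zero.

## 5 Conclusion

Stability of $k$-means certifies a unique optimum once instability decays fast enough. The exact exponent is $1/\sqrt2$ for finite variance and $1/2$ for bounded support, and Theorem 3.1 gives all intermediate cases.

The distributions that show sharpness have countable support, and their dimension grows as the exponent approaches the threshold. Three questions remain: (1) the threshold in a fixed dimension; (2) the threshold for other objectives, such as $k$-medians; and (3) the corresponding theory for algorithms that return local minima.

## A Auxiliary Results

### A.1 Optimal Codebooks

**Lemma A.1** ([9], Theorems 4.1 and 4.2). *Every $c\in\mathcal O$ has $k$ distinct centers. Each cell has positive mass, and its centroid is its center. Almost every point has exactly one nearest center.*

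The lemma also applies to $P_n$ once the sample contains $k$ distinct points.

**Lemma A.2** ([8], Theorem 1.8). *Suppose that $P^{(j)}\to P$ weakly and $P^{(j)}|x|^2\to P|x|^2$. If $\theta^{(j)}$ is optimal for $P^{(j)}$, then the sequence $(\theta^{(j)})$ is bounded and all its limit points lie in $\mathcal O$.*

Consequently, $\mathcal O$ is compact and $\operatorname{dist}(\hat c_n,\mathcal O)\to0$ almost surely. If $\theta\to c\in\mathcal O$, then $P(V_\theta\neq V_c)\to0$ by Lemma A.1. Hence there is $\pi_0>0$ such that all cells of all codebooks in some neighborhood of $\mathcal O$ have mass at least $\pi_0$.

For $c\in\mathcal O$ with cells $C_i$, the *score* is
$$\psi(x)=\big(-2(x-c_i)1_{C_i}(x)\big)_{i\le k}\in\mathbb R^{kd}.$$
For almost every $x$, it is the gradient of $\theta\mapsto\ell_\theta(x)$ at $c$. Its integral over each cell $C_i$ is zero.

### A.2 Uniform Deviations

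Let $\mathcal A$ consist of $\emptyset$, $\mathbb R^d$ and all intersections of at most $k-1$ open or closed half-spaces. This is a VC class containing all cells. Put
$$D_n=\sup_{A\in\mathcal A}\big|(P_n-P)\big((1,x)1_A\big)\big|.$$
The maximal inequality for VC classes [15, Chapter 19] gives
$$\mathbb E D_n\le K_{k,d}\,(1+\mathbb E|X|^2)^{1/2}n^{-1/2}.\tag{1}$$
If $|X|\le M$ with $M\ge1$, then Talagrand's inequality [4], applied to each coordinate, shows that with probability $1-O(1/n)$,
$$D_n\le K_{k,d}\Big((1+\mathbb E|X|^2)^{1/2}\sqrt{\tfrac{\log n}n}+\tfrac{M\log n}n\Big).\tag{2}$$

**Lemma A.3.** *For $\theta,\theta'$ in a bounded set,*
$$|\ell_\theta(x)-\ell_{\theta'}(x)|\le K(1+|x|)\,|\theta-\theta'|,\qquad |(P_n-P)(\ell_\theta-\ell_{\theta'})|\le KD_n|\theta-\theta'|.$$

*Proof.* Let $\theta^s=\theta'+s(\theta-\theta')$. For fixed $x$, the function $s\mapsto\ell_{\theta^s}(x)$ is a minimum of $k$ quadratic polynomials. Except at finitely many points, its derivative is
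$$-2\sum_i\langle x-\theta^s_i,\theta_i-\theta'_i\rangle\,1\{V_{\theta^s}(x)=i\}.$$
Integrate over $s\in[0,1]$, and use Fubini's theorem for the second bound. ∎

### A.3 Sums of Independent Variables

**Lemma A.4** (Feige [7]). *If $\rho_1,\dots,\rho_n$ are independent and nonnegative with means at most $1$, then $\Pr\big(\sum_j\rho_j<\sum_j\mathbb E\rho_j+1\big)\ge1/13$.*

**Lemma A.5.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors in $\mathbb R^r$ with finite, positive definite covariance. For all sufficiently large $s$ and all $n$,*
$$\Pr\big(\|\xi_1+\dots+\xi_n\|_\infty\le s\big)\le K(s/\sqrt n)^r.$$

*Proof.* Let $\phi$ be the characteristic function of $\xi_1$. Esseen's concentration inequality [6] bounds the probability by $Ks^r\int_{|\omega|\le1/s}|\phi(\omega)|^nd\omega$. Near the origin, $|\phi(\omega)|\le e^{-a|\omega|^2}$. ∎

### A.4 The Pair-Counting Distance

Let $\delta_H$ be the probability that two independent points lie in a common cell of exactly one of two partitions. Clearly $\delta_H\le2\delta$.

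Conversely, suppose that all $k$ cells of the first partition have mass at least $\pi_0$. Map each of them to a cell of the second partition that it overlaps most. If this map is not injective, then $\delta_H\ge(\pi_0/k)^2$. If it is injective, let $P_i$ be the mass of cell $i$ and $P_i'$ its largest overlap. Then $\delta_H\ge\sum_iP_i(P_i-P_i')\ge\pi_0\delta$. In both cases $\delta\le(k/\pi_0)^2\delta_H$.

In the proofs of Theorems 3.3 and 3.4, one of the two compared partitions has this mass property. So all rate statements also hold for instability defined through $\delta_H$.

## B Proofs

### B.1 Proof of Theorem 3.2

Suppose the contrary. We pass to subsequences without changing notation. After permuting the centers of $\hat c_n$, we have $\hat c_n=b_n+O_P(n^{-1/2})$. By Section A.1 we may assume that $b_n\to c\in\mathcal O$.

Let $C_i$ be the cells and $\psi$ the score of $c$. Choose $c'\in\mathcal O$ that is not a permutation of $c$. Put
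$$y(x)=x-c'(x),\qquad f_n=\ell_{b_n}-\ell_{c'},\qquad Z_n=G_n\psi,\qquad Y_n=G_ny,$$
and note that $Py=0$. We derive incompatible upper and lower bounds on
$$\Delta_n=n\big(R^*-R_n(\hat c_n)\big)+n(P_n-P)\ell_{b_n}=\max_\theta\Big\{-n\big(R(\theta)-R^*\big)-n(P_n-P)(\ell_\theta-\ell_{b_n})\Big\}.$$

**1.** We first construct a change of measure. There is an $i$ with $P(y1_{C_i})\neq0$. Otherwise
$$c(X)=\mathbb E[X\mid V_c(X)]=\mathbb E[c'(X)\mid V_c(X)].$$
By the centroid property, $\mathbb E|c(X)|^2=\mathbb E|X|^2-R^*=\mathbb E|c'(X)|^2$. A conditional expectation preserves the $L^2$ norm only if it equals the variable itself, so $c(X)=c'(X)$ almost surely. Since all cells have positive mass, this contradicts the choice of $c'$.

Let $g=\pm(1_{C_i}-P(C_i))$. We choose the sign and a subsequence such that $P(gf_n)\ge0$ for all $n$. Then
$$Pg=0,\qquad P(g\psi)=0,\qquad \kappa:=P(gy)\neq0.$$
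For a constant $M>0$ and $n\ge M^2$, let $Q_n=(1+Mg/\sqrt n)P$. Write $\Pr_M$ for the law of an i.i.d. sample from $Q_n$. The statistics $Z_n,Y_n,\Delta_n$ keep their definitions in terms of $P$.

The likelihood ratio has second moment at most $(1+M^2/n)^n$. Therefore, for every event $E$,
$$\Pr\nolimits_M(E)\le e^{M^2/2}\Pr(E)^{1/2}.\tag{3}$$
By the Lindeberg theorem, $Z_n$ has the same Gaussian limit under $\Pr$ and $\Pr_M$. Under $\Pr_M$, the vector $Y_n$ converges in law to $N(M\kappa,\operatorname{Cov}_Py)$.

**2.** Next we expand $\Delta_n$. Fix $L$ and consider the functions
$$\sqrt n\,(\ell_{b_n+u/\sqrt n}-\ell_{b_n})-\langle u,\psi\rangle,\qquad|u|\le L.$$
By Lemma A.3, they are Lipschitz in $u$ with constant $K(1+|x|)$. Their $L^2(P)$ bracketing numbers at small scale $\epsilon$ are thus at most $(K/\epsilon)^{kd}$, uniformly in $n$.

Their envelope tends to zero at every point with a unique nearest center in $c$. By dominated convergence, it tends to zero in $L^2(P)$. The bracketing inequality [15, Corollary 19.35] now shows that the supremum of $|G_n|$ over these functions is $o_P(1)$. Hence, on the event $E_L=\{\sqrt n|\hat c_n-b_n|\le L\}$,
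$$\Delta_n=\varphi_{n,L}(Z_n)+o_P(1),\tag{4}$$
where
$$\varphi_{n,L}(z)=\max_{|u|\le L}\Big\{-n\big(R(b_n+u/\sqrt n)-R^*\big)-\langle u,z\rangle\Big\}.$$
The function $\varphi_{n,L}$ is deterministic, $L$-Lipschitz and at most $L|z|$. By (3), the expansion (4) also holds under $\Pr_M$.

**3.** We bound $\Delta_n$ from above by a constant that does not depend on $M$. Let $\eta=1/100$. Choose $L_0$ such that $E_{L_0}\cap\{|Z_n|\le L_0\}$ has $\Pr$-probability at least $1-\eta$ for large $n$. Put $B=L_0^2+3$.

Given $M$, use (3) to choose $L\ge L_0$ with $\Pr_M(E_L)\ge1-\eta$ for large $n$. On $E_{L_0}$, expansion (4) holds with both $L_0$ and $L$. This gives
$$\Pr\big(\varphi_{n,L}(Z_n)\le L_0^2+1\big)\ge1-\eta-o(1).$$
The laws of $Z_n$ under $\Pr$ and $\Pr_M$ have the same limit, so their bounded Lipschitz distance tends to zero. Apply this to the function $L_0^2+2-\varphi_{n,L}$, clipped to $[0,1]$. We obtain
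$$\Pr\nolimits_M\big(\varphi_{n,L}(Z_n)\le L_0^2+2\big)\ge1-\eta-o(1).$$
By (4), for every fixed $M$,
$$\Pr\nolimits_M(\Delta_n\le B)\ge1-2\eta-o(1).\tag{5}$$

**4.** For the lower bound, translate all centers of $c'$ by $P_ny$ and keep the assignments of the points. This shows that $R_n(\hat c_n)\le R_n(c')-|P_ny|^2$. Since $Q_nf_n\ge Pf_n$ by the choice of sign,
$$\Delta_n\ \ge\ n(P_n-P)f_n+|Y_n|^2\ \ge\ W_n+|Y_n|^2,\qquad W_n:=n(P_n-Q_n)f_n.\tag{6}$$

**5.** We show that, along a subsequence,
$$\Pr\nolimits_M(W_n\ge-1)\ge1/26-o(1).\tag{7}$$
Write $f_n=h_n-\rho_n$ with
$$h_n=\sum_i|x-b_{n,i}|^21_{C_i}-\ell_{c'},\qquad \rho_n=\sum_i|x-b_{n,i}|^21_{C_i}-\ell_{b_n}.$$
We have $0\le\rho_n\le K(1+|x|)$, and the set $A_n=\{\rho_n>0\}$ satisfies $P(A_n)\to0$. Thus $Q_n\rho_n\to0$. For large $n$, Lemma A.4 gives
$$\Pr\nolimits_M\big(n(P_n-Q_n)\rho_n<1\big)\ge1/13.\tag{8}$$
If $h_n$ is almost surely constant along a subsequence, this proves (7).

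Otherwise, observe that all $h_n$ lie in one finite-dimensional subspace of $L^2(P)$. It is spanned by $\ell_{c'}-|x|^2$ and the coordinates of the functions $(1,x)1_{C_i}$. Let $\bar h_n$ be $h_n$ standardized to mean zero and variance one under $P$. Along a subsequence, $\bar h_n$ converges in $L^2(P)$. Therefore $N_n=\sqrt n(P_n-Q_n)\bar h_n$ is asymptotically standard normal under $\Pr_M$.

Let $X_j'=X_j$ if $X_j\notin A_n$, and otherwise let $X_j'$ be a fresh draw from $Q_n(\cdot\mid A_n^c)$. The sample $(X_j')_j$ is independent of $(\rho_n(X_j))_j$. The functions $\bar h_n^2$ are uniformly integrable and $Q_n(A_n)\to0$, so
$$\mathbb E_M\big(\bar h_n(X_1)-\bar h_n(X_1')\big)^2\to0.$$
Hence $N_n$ differs by $o(1)$ in $L^2$ from the centered and normalized sum of the $\bar h_n(X_j')$. That sum is independent of the event in (8). Thus the event in (8) and the event $N_n\ge0$ occur together with probability at least $1/26-o(1)$. This proves (7).

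**6.** Since $\kappa\ne0$, we can choose $M$ so large that $\Pr_M(|Y_n|^2>B+1)\ge1-\eta$ for large $n$. Because $3\eta<1/26$, this event and the events in (5) and (7) eventually intersect. On their intersection, (6) gives $B\ge\Delta_n>B$, a contradiction. ∎

### B.2 Proof of Theorem 3.3

Suppose that $I_n=O(n^{-p/(2p-2)})$ along a subsequence.

**1.** Let $F_n(\theta)=\mathbb E\,\delta(\hat c_n,\theta)$. Since $\mathbb EF_n(\hat c_n')=I_n$, we have $F_n(\hat c_n')\le2I_n$ with probability at least $1/2$. Also $\operatorname{dist}(\hat c_n',\mathcal O)\to0$ in probability. So there are deterministic codebooks $m_n$ with
$$F_n(m_n)\le2I_n,\qquad\operatorname{dist}(m_n,\mathcal O)\to0.$$
For large $n$, their cells $C_{n,i}$ have mass at least $\pi_0$. Let $b_{n,i}$ be the centroid of $C_{n,i}$ under $P$.

**2.** Relabel the centers $\hat c_{n,i}$, together with their cells $\hat C_{n,i}$, by a permutation that attains $\delta(\hat c_n,m_n)$. Then $P(\hat C_{n,i}\triangle C_{n,i})=O_P(I_n)$. For every measurable set $A$, the tail assumption gives
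$$\int_A(1+|x|)\,dP\le\int_0^\infty\min\{P(A),P(1+|X|>u)\}\,du\le K\,P(A)^{1-1/p}.$$
We have $I_n^{1-1/p}=O(n^{-1/2})$. Together with (1), this yields
$$P_n\big((1,x)1_{\hat C_{n,i}}\big)=P\big((1,x)1_{C_{n,i}}\big)+O_P(n^{-1/2}).$$
With probability tending to one, $\hat c_{n,i}$ is the centroid of $\hat C_{n,i}$ under $P_n$, by Lemma A.1. Hence $\hat c_n=b_n+O_P(n^{-1/2})$ along the subsequence. This contradicts Theorem 3.2. ∎

### B.3 Proof of Theorem 3.4

Let $v=\mathbb E|X|^2$ and $K_0=\sqrt{2v}+1$. The events
$$E_i=\Big\{|X_i|>K_0\sqrt n,\ \ \sum_{j\neq i}|X_j|^2\le2vn\Big\},\qquad i\le n,$$
are disjoint. By independence and Markov's inequality, each has probability at least $\frac12P(|X|>K_0\sqrt n)$.

On $E_i$, comparison with a codebook containing $0$ and $X_i$ gives $\sum_j\ell_{\hat c_n}(X_j)\le2vn$. So the center nearest to $X_i$ has norm at least $\sqrt n$. The average of $|X_j|^2+\ell_{\hat c_n}(X_j)$ over $j\ne i$ is at most $8v$, so some center has norm at most $4\sqrt v$. The cell of the distant center is therefore contained in $\{|x|\ge(\sqrt n-4\sqrt v)/2\}$. For large $n$, its mass is at most $\pi_0/2$.

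Independently, all cells of $\hat c_n'$ have mass at least $\pi_0$ with probability at least $1/2$ for large $n$. In that case $\delta(\hat c_n,\hat c_n')\ge\pi_0/2$. Summing over $i$ gives $I_n\ge\frac{\pi_0}{8}\,n\,P(|X|>K_0\sqrt n)$. ∎

### B.4 Proof of Theorem 3.5

Let $\beta=1/(p-1)\in[0,1/2)$, so that $(1+\beta)/2=p/(2p-2)$. Choose $\gamma\in(0,1/8]$ so small that
$$\frac{1+\beta}{2(1+\gamma)}>\alpha,\qquad\text{and, if }p<\infty,\quad \gamma\le\beta\ \text{ and }\ \Big(\frac12-\gamma\Big)p-1>\alpha.\tag{9}$$
Put $r=\lceil7/\gamma\rceil$ and $d=r+2$. Let $J\ge1$ be an integer to be fixed later. Define
$$\tau_j=(-2)^{-j},\qquad \Lambda=\big\{\tfrac85\tau_j:j\in\mathbb Z\big\},\qquad \mu_j=\tfrac35\,2^{-j}(1-2^{-\gamma j})\quad(j\ge J).$$
The following function will measure the gain from reassigning the small atoms:
$$\Phi(y)=4\sum_{j\ge J}\mu_j\big(y\operatorname{sgn}\tau_j-|\tau_j|\big)_+ .$$

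**Lemma B.1.** *The function $\Phi$ has these properties:*

1. $\Phi(y)\le y^2-|y|^{2+\gamma}/64$ *for* $|y|\le1$.
2. $\frac12\big(\Phi(y)+\Phi(-y)\big)\le\frac{17}{18}y^2$ *for all* $y$.
3. $\Phi(\lambda)\ge\lambda^2-|\lambda|^{2+\gamma}$ *for* $\lambda\in\Lambda$ *with* $|\lambda|\le2^{-J}$.

*Proof.* Define $\Phi_0$ like $\Phi$, but with weights $\frac352^{-j}$ and with $j$ ranging over $\mathbb Z$. Then $\Phi\le\Phi_0$.

Let $y\neq0$. The nonzero terms of $\Phi_0(y)$ have indices $j_0,j_0+2,\dots$ for some $j_0$ with $\operatorname{sgn}\tau_{j_0}=\operatorname{sgn}y$. For any $j_0$ of this parity and $\lambda=\frac85\tau_{j_0}$,
$$\tfrac{12}5\sum_{j=j_0,j_0+2,\dots}2^{-j}(|y|-2^{-j})=\tfrac{16}5\,2^{-j_0}|y|-\tfrac{64}{25}\,4^{-j_0}=y^2-(y-\lambda)^2.$$
Maximizing over $j_0$ gives $\Phi_0(y)=y^2-\operatorname{dist}(y,\Lambda)^2$.

**1.** Choose $j\ge1$ with $\operatorname{sgn}\tau_j=\operatorname{sgn}y$ and $|y|/8<2^{-j}\le|y|/2$. Its weights in $\Phi_0$ and $\Phi$ differ by at least $\frac352^{-j(1+\gamma)}$, also if $j<J$. Thus
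$$\Phi_0(y)-\Phi(y)\ge\tfrac65(|y|/8)^{1+\gamma}|y|\ge|y|^{2+\gamma}/64.$$

**2.** The absolute values of two elements of $\Lambda$ with opposite signs differ by a factor of at least $2$. So one of $y$ and $-y$ has distance at least $|y|/3$ from $\Lambda$.

**3.** Only indices with $2^{-j}<|\lambda|$ contribute to $\Phi_0(\lambda)=\lambda^2$. They satisfy $j>J$ and $1-2^{-\gamma j}\ge1-|\lambda|^\gamma$. ∎

**Lemma B.2.** *There is a distribution $P$ on $\mathbb R^d$ with tails of order $p$ and the following properties:*

- **(a)** *Up to permutation, there are exactly two optimal codebooks $c$ and $c'$. They satisfy $\delta(c,c')=1/(2k-2)$ and $\ell_c=\ell_{c'}$ almost surely.*
- **(b)** $R(\theta)-R^*\ge a|\theta-c|^{2+\gamma}$ *near $c$, and* $R(\theta)-R^*\ge a|\theta-c'|^2$ *near $c'$.*
- **(c)** $P(V_\theta\ne V_c)\le K|\theta-c|^{1+\beta}$ *near $c$.*
- **(d)** *There are directions $u_1,\dots,u_r$ with $R(c+\lambda u_l)-R^*\le|\lambda|^{2+\gamma}$ for all $\lambda\in\Lambda$ close enough to zero. The functions $\chi_l=\langle u_l,\psi\rangle$, where $\psi$ is the score of $c$, are linearly independent in $L^2(P)$.*

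*Proof.* Parts 1–5 treat two centers. Part 6 passes to general $k$, and Part 7 fixes $J$. The constants and neighborhoods obtained for (b) and (c) do not depend on $J$, provided that $J$ is large.

**1.** Let $\iota=1$ if $\beta=0$, and $\iota=0$ otherwise. With $e_l$ the standard basis vectors, put
$$z_l=\sqrt r\,e_l-\iota\, r^{-1/2}(1,\dots,1)\in\mathbb R^r,\qquad l\le r.$$
The vectors $(\iota,-z_l)/\sqrt r$ are orthonormal in $\mathbb R^{1+r}$.

Let $\zeta_j=2^{\beta j}$. We define a random pair $(T,U)\in\mathbb R\times\mathbb R^r$. It has the *small atoms*
$$\zeta_j\,(\tau_j,z_l)\quad\text{with probability}\quad\frac{\mu_j}{r\zeta_j},\qquad j\ge J,\ l\le r.$$
It also has two *large atoms*, one with $T>0$ and one with $T<0$. Their masses and positions are determined by
$$\Pr(\pm T>0)=\tfrac12,\qquad\mathbb E[(T,U)\mid\pm T>0]=(\pm1,0).\tag{10}$$
Since $\beta<1/2$, the contribution of the small atoms to all absolute moments of order at most three tends to zero as $J\to\infty$. So the large atoms are well defined for large $J$ and tend to $(\pm1,0)$. In particular, we may assume $|T|\le2$.

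Let $\sigma$ be an independent uniform sign, and let $P^0$ be the law of
$$X=(T,\sigma T,U).$$
For $\beta=0$, its support is bounded. For $\beta>0$, the atoms of level $j$ have norm $O(2^{\beta j})$ and total mass $O(2^{-(1+\beta)j})$. So the tails have order $(1+\beta)/\beta=p$.

On the support, both codebooks $(e_1,-e_1)$ and $(e_2,-e_2)$ have loss $|X|^2+1-2|T|$. Their labels are the independent uniform signs $\operatorname{sgn}T$ and $\sigma\operatorname{sgn}T$.

**2.** Write a pair of centers as $(w+v,w-v)$, with $v=(v_1,v_2,b)$ and $b\in\mathbb R^r$. Put $h=\langle w,v\rangle$. Since $\mathbb EX=0$, its risk under $P^0$ is
$$\mathbb E|X|^2+|w|^2+|v|^2-2\,\mathbb E|\langle X,v\rangle-h|.$$
Fix $i\in\{1,2\}$ and suppose that $t=|(w,v-e_i)|$ is small. Let $s=1$ if $i=1$, and $s=\sigma$ if $i=2$. Put
$$S=s(v_1+\sigma v_2),\qquad H=s(h-\langle b,U\rangle).$$
Then $S\ge1/2$ and
$$|\langle X,v\rangle-h|=|ST-H|=S|T|-H\operatorname{sgn}T+2\big(H\operatorname{sgn}T-S|T|\big)_+.$$
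By (10), we have $\mathbb E[S|T|]=v_i$ and $\mathbb E[H\operatorname{sgn}T]=0$. The positive part vanishes on the large atoms. Hence the excess of the risk over $\mathbb E|X|^2-1$ is
$$\mathcal E=t^2-\frac4r\sum_{l\le r}\sum_{j\ge J}\mu_j\,\mathbb E_\sigma\Big(s\operatorname{sgn}(\tau_j)\big(h/\zeta_j-\langle b,z_l\rangle\big)-S|\tau_j|\Big)_+.\tag{11}$$

**3.** Put $f_l=\iota w_i-\langle b,z_l\rangle$. The functionals $f_l/\sqrt r$ of $(w,v-e_i)$ are orthonormal. Let $\nu$ be the norm of the remaining orthogonal component, so that
$$t^2=\nu^2+\frac1r\sum_lf_l^2.$$
The coordinates of $(w,v-e_i)$ other than $w_i$ and $b$ have total norm at most $\nu$. Therefore $S=1+O(\nu)$ and $h=w_i+O(\nu t)$. If $\beta>0$, then also $|w|\le\nu$, and so $h=O(\nu)$.

Compare the positive part in (11) with $(s\operatorname{sgn}(\tau_j)f_l-|\tau_j|)_+$. Both vanish unless $|\tau_j|\le Kt$. For such $j$, they differ by at most
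$$|h/\zeta_j-\iota w_i|+|S-1|\,|\tau_j|\le K\nu t^\gamma.$$
For $\beta>0$, this uses $1/\zeta_j=|\tau_j|^\beta$ and $\gamma\le\beta$. The weights $\mu_j$ of these indices sum to $O(t)$. We obtain
$$\mathcal E=\nu^2+\frac1r\sum_l\big(f_l^2-\mathbb E_\sigma\Phi(sf_l)\big)+O(\nu t^{1+\gamma}).\tag{12}$$
The error term is at most $\nu^2/2+Kt^{2+2\gamma}$ in absolute value. For $i=1$ and small $t$, Lemma B.1(1) and Jensen's inequality give
$$\mathcal E\ge\tfrac12\nu^2+\tfrac1{64}(t^2-\nu^2)^{1+\gamma/2}-Kt^{2+2\gamma}\ge at^{2+\gamma}.$$
For $i=2$ and small $t$, Lemma B.1(2) gives
$$\mathcal E\ge\tfrac12\nu^2+\tfrac1{18}(t^2-\nu^2)-Kt^{2+2\gamma}\ge at^2.$$
The distance between the codebook and $(e_i,-e_i)$ is $\sqrt2\,t$, so these are the bounds needed for (b).

**4.** Let $i=1$. A point changes its label only if $H\operatorname{sgn}T\ge S|T|$. It must then be a small atom with $|\tau_j|\le Kt$. These atoms have total mass $O(t^{1+\beta})$, as required for (c).

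**5.** Still with $i=1$, let $u_l$ be the direction with $(w_1,b)=(\iota,-z_l)/r$ and all other coordinates of $(w,v-e_1)$ zero. At displacement $\lambda u_l$ we have $\nu=0$, $f_l=\lambda$, and $f_{l'}=0$ for $l'\neq l$. By (12) and Lemma B.1(3),
$$\mathcal E=(\lambda^2-\Phi(\lambda))/r\le|\lambda|^{2+\gamma}$$
for $\lambda\in\Lambda$ close enough to zero.

In a direction $\sum_l\lambda_lu_l$ with coordinates $(w_1,b)$, the derivative of the loss is
$$-2\operatorname{sgn}(T)\,\big(w_1(|T|-1)+\langle b,U\rangle\big).$$
Suppose that it vanishes almost surely. Evaluate it at the atom $(j,l)$, divide by $\zeta_j$, and let $j\to\infty$. This gives $\lambda_l=\iota w_1-\langle b,z_l\rangle=0$. So the functions $\chi_l$ are linearly independent.

**6.** For general $k$, let $x^{(m)}=10m\,e_1$ for $1\le m\le k-2$. Let $P$ be the mixture, with equal weights $1/(k-1)$, of $P^0$ and the point masses at the $x^{(m)}$. Let $c$ and $c'$ be $(e_1,-e_1)$ and $(e_2,-e_2)$, each extended by the centers $x^{(m)}$.

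On the support of $P^0$, the squared distance to any $x^{(m)}$ exceeds the loss of the first two centers by at least $1$, because $|x_1|\le2$. Thus $\ell_c=\ell_{c'}$ almost surely and $\delta(c,c')=1/(2k-2)$.

Let $\theta$ be at small distance $t'$ from $c$ or $c'$. Each $x^{(m)}$ keeps its label. An additional center can capture a point $x$ of the support of $P^0$ only if $Kt'(1+|x|)\ge1$. It then lowers the loss by at most $Kt'(1+|x|)\le(Kt'(1+|x|))^3$.

The third moment is bounded uniformly in $J$. So the captured mass is $O(t'^3)$, and
$$(k-1)\big(R(\theta)-R(c)\big)=\mathcal E+\sum_m|\theta_{m+2}-x^{(m)}|^2-\mathcal E',\qquad0\le\mathcal E'\le Kt'^3.$$
Hence (b)–(d) hold for $P$, with $R(c)$ in place of $R^*$.

**7.** As $J\to\infty$, the distribution $P$ converges weakly and in second moment to a distribution with finite support. Up to the factor $1/(k-1)$, the limit has mass $1/4$ at each corner $(\pm1,\pm1,0)$ and mass $1$ at each $x^{(m)}$.

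With these weights, a cluster containing some $x^{(m)}$ and another support point costs at least $81/5$. If there is no such cluster, the corners share at most two clusters. The cost is then $1$ for the two splits into adjacent pairs, $4/3$ for a split into three corners and one, and $2$ otherwise. So the limit has exactly the optimal codebooks $c$ and $c'$, up to permutation.

By Lemma A.2, we can fix $J$ so large that every optimal codebook of $P$ lies, up to permutation, in one of the two neighborhoods in (b). The growth bounds and $R(c)=R(c')$ then give (a) and $R(c)=R^*$. ∎

#### Proof of Theorem 3.5

Take $P$ from Lemma B.2. The first assertion is (a). For the second, put
$$M_n=n^{1/2-\gamma},\qquad\varepsilon_n=\sqrt{\log n/n}.$$

**1.** The event $\mathcal T=\{\max_j|X_j|\le M_n\}$ fails with probability at most $nP(|X|>M_n)=O(n^{-\alpha})$, by (9). Conditionally on $\mathcal T$, the sample is i.i.d. from $P'=P(\cdot\mid|x|\le M_n)$. Since the third moment is finite, every $f$ with $|f|\le1+|x|$ satisfies
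$$|(P'-P)f|\le KM_n^{-2}\le Kn^{-1/2-\gamma}.\tag{13}$$
Apply (2) to $P'$ and use (13). Also apply Bernstein's inequality to $|x|^2$, whose range and variance under $P'$ are $O(M_n^2)$. With conditional probability $1-O(1/n)$, we obtain
$$D_n\le K\varepsilon_n,\qquad\big|(P_n-P')|x|^2\big|\le n^{-\gamma/2}.\tag{14}$$

Every sequence of empirical measures satisfying (14) converges to $P$ weakly, because $\mathcal A$ contains all half-spaces. Its second moments converge as well. By Lemma A.2, for all large $n$, the bounds (14) force $\hat c_n$ to lie, after a permutation, near $c$ or near $c'$ in the sense of (b) and (c).

**2.** Assume (14). If $\hat c_n$ is near $c$, let $t=|\hat c_n-c|$. Property (b) and Lemma A.3 give
$$0\ge R_n(\hat c_n)-R_n(c)\ge at^{2+\gamma}-K\varepsilon_nt.$$
By (c) and (9), it follows that
$$\delta(\hat c_n,c)\le K\varepsilon_n^{(1+\beta)/(1+\gamma)}=O(n^{-\alpha}).\tag{15}$$
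Permuting the centers does not affect this bound, since the proof of (c) counts every tied point as changing its label.

If $\hat c_n$ is near $c'$, we use $R_n(c)=R_n(c')$ and obtain in the same way
$$R_n(\hat c_n)-R_n(c)\ge\min_{t\ge0}\,(at^2-K\varepsilon_nt)\ge-K\frac{\log n}n.\tag{16}$$
It remains to show that (16) is unlikely.

**3.** Let $t_n=n^{-1/2+\gamma/6}$, so that $t_n^{2+\gamma}\le1/n$ and $t_n\le n^{-\gamma}$. Choose $\lambda_+,\lambda_-\in\Lambda$ with $\pm\lambda_\pm\in[t_n,4t_n)$. For each of the $2r$ codebooks $\theta=c+\lambda u_l$ with $\lambda\in\{\lambda_+,\lambda_-\}$, write
$$\ell_\theta-\ell_c=\lambda\chi_l+\lambda\xi_\theta .$$
We have $|\xi_\theta|\le Kt_n$ on $\{V_\theta=V_c\}$, and $|\xi_\theta|\le K(1+|x|)$ everywhere. Hölder's inequality, the third moment and (c) give
$$P\xi_\theta^2\le Kt_n^{1/3}\le Kn^{-\gamma/3}.$$
Apply Bernstein's inequality under $P'$ and use (13). With conditional probability $1-O(1/n)$, all $2r$ codebooks satisfy
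$$|(P_n-P)\xi_\theta|\le K\Big(n^{-\gamma/6}\varepsilon_n+\frac{M_n\log n}n+n^{-1/2-\gamma}\Big)\le Kn^{-1/2-\gamma/6}\log n.$$
Together with (d) and $P\chi_l=0$, this yields
$$R_n(c+\lambda u_l)-R_n(c)\le\lambda P_n\chi_l+K\frac{\log n}n.\tag{17}$$

**4.** By (d), the vector $(\chi_1,\dots,\chi_r)$ has positive definite covariance under $P$. Lemma A.5 with $s=n^{1/2-\gamma/7}$ gives
$$\Pr\Big(\max_l|P_n\chi_l|\le n^{-1/2-\gamma/7}\Big)\le Kn^{-r\gamma/7}\le K/n.$$
Outside this event, choose $l$ attaining the maximum, and choose the sign of $\lambda$ opposite to that of $P_n\chi_l$. Then (17) shows that
$$R_n(\hat c_n)-R_n(c)\le-n^{-1+\gamma/42}+K\frac{\log n}n.$$
For large $n$, this contradicts (16).

Thus (15) holds except on an event of probability $O(n^{-\alpha})+O(1/n)$. Since $\delta\le1$ and $\alpha<1$, we conclude that $\mathbb E\,\delta(\hat c_n,c)=O(n^{-\alpha})$. The triangle inequality gives $I_n\le2\,\mathbb E\,\delta(\hat c_n,c)$. ∎

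## References

[1] S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. *Conference on Learning Theory*, 2006.

[2] S. Ben-David, D. Pál, and H. U. Simon. Stability of $k$-means clustering. *Conference on Learning Theory*, 2007.

[3] M. Blanchard, A. Q. Jaffe, and N. Zhivotovskiy. Consistency and inconsistency in $k$-means clustering. *arXiv:2507.06226*, 2025.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

[5] B. Eltzner and S. F. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *The Annals of Statistics*, 47(6):3360–3381, 2019.

[6] C. G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308, 1968.

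[7] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4):964–984, 2006.

[8] N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Applied and Computational Harmonic Analysis*, 45(2):239–281, 2018. Theorem 1.8 (numbered as in arXiv:1508.01928) extends [10].

[9] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[10] D. Pollard. Strong consistency of $k$-means clustering. *The Annals of Statistics*, 9(1):135–140, 1981.

[11] B. J. Jain. The Mean Partition Theorem of consensus clustering. *arXiv:1604.06626*, 2016.

[12] U. von Luxburg. Clustering stability: An overview. *Foundations and Trends in Machine Learning*, 2(3):235–274, 2010.

[13] D. Pollard. A central limit theorem for $k$-means clustering. *The Annals of Probability*, 10(4):919–926, 1982.

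[14] O. Shamir and N. Tishby. Model selection and stability in $k$-means clustering. *Conference on Learning Theory*, 2008.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
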